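# A Short Proof of the Rademacher Bound for Two Layer Networks with Gradient Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about the input gradients of a model can reduce the amount of labeled data needed to learn it. Pukdee, Sam, Kolter, Balcan and Ravikumar quantified this for two layer ReLU networks. On inputs with second moment at most $C^2$, the networks of width $m$ whose gradients stay within $\tau$ of a teacher's have Rademacher complexity at most $3\tau mC/\sqrt n$. We give a one-page proof of this theorem with the same constant. The proof averages four gradients, compares two suprema, and applies Cauchy–Schwarz. It does not match student nodes to teacher nodes, and it quotes no result on Rademacher complexity. It also covers linearly dependent hidden nodes, which the original argument misses. A short addition improves the constant from $3$ to $2$.

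## 1 Introduction

Explanations are usually computed after training, but they can also be imposed during it. Pukdee et al. [6] measure the value of such a constraint by how much it lowers the Rademacher complexity of the hypothesis class. Their general error bound follows in a few lines from uniform convergence, so the work lies in estimating the complexity of the constrained class. Their main such estimate is for two layer ReLU networks with a gradient constraint [6, Theorem 4.2], and this is the theorem we reprove. We do not revisit the general bound or the separate calculation for linear models.

The original proof first describes every network that satisfies the constraint. It matches student nodes to teacher nodes, sorts the teacher's weights into large and small, and splits the student into members of two auxiliary classes. It then bounds these classes using the norm-based bounds for networks and linear models, a lemma on absolute suprema, and Talagrand's contraction lemma. Is such a description needed?

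We show that it is not. The difference between student and teacher is a single network with $2m$ nodes and gradient norm at most $\tau$, and this fact alone gives the bound (Theorem 4.1). The complete proof is in Appendix A.

The appendix of [6] also states a finer version, with $2m+q$ in place of $3m$, where $q$ counts the teacher weights of magnitude below $\tau$. The same two lemmas give this version with the term $q$ removed (Theorem 4.2).

## 2 Related Work

**Explanation Constraints.** Ross et al. [7] train models with penalties on their input gradients. The framework of [6] analyzes such training by adapting the compatibility model of Balcan and Blum [1]. We know of no proof of their two layer bound other than their own. Both that proof and ours start from their observation that the gradient difference is piecewise constant, so the constraint holds on every piece.

**Gradients of ReLU Networks.** The jump of the gradient across a node's hyperplane reveals the node's weight. Milli et al. [5] use this to reconstruct networks from explanations. The work closest to ours is by Shmalo [8], who merges nodes that share a hyperplane and examines a generic point of that hyperplane. For a $\tau$-Lipschitz network with $k$ nodes, he bounds each merged ReLU weight by $2\tau$ and the linear part by $(1+2k)\tau$ [8, Lemmas 3.1 and 3.6], and then uses covering numbers.

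Our Lemma A.1 uses the same merging and the same generic point. We also look at the antipodal point, which controls a weight and the linear part in one inequality. This matters for the constant: inserting the two separate estimates into the usual norm-based bounds gives $12m+1$ rather than $3m$.

**Learning Theory.** Lemma A.2 is a special case of the contraction principle of Ledoux and Talagrand [4, Theorem 4.12 and its proof], and we follow their scheme of treating one coordinate at a time. We include a proof because, for the absolute value, the usual case analysis disappears. Paying the factor $2$ for a two-sided supremum inside a convex function, where it costs less, is a device of Golowich et al. [3]. For background on Rademacher complexity, see Bartlett and Mendelson [2].

## 3 Learning from Gradient Constraints

Let $\mathcal D_{\mathcal X}$ be a distribution on $\mathbb R^d$, let $\|\cdot\|$ be the Euclidean norm, and let $\sigma(t)=\max(t,0)$. The hypothesis class is
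$$
\mathcal H=\Big\{x\mapsto\sum_{j=1}^m w_j\,\sigma(u_j^\top x)\ :\ \|u_j\|=1,\ \sum_{j=1}^m|w_j|\le B\Big\}.
$$
We fix a teacher $h'\in\mathcal H$ and a tolerance $\tau>0$.

**Definition 1 (Constrained class).** The explanation loss $\phi(h,x)$ equals $\|\nabla h(x)-\nabla h'(x)\|$ when this norm is at most $\tau$, and equals $\infty$ otherwise. The constrained class is
$$
\mathcal H_{\phi,\tau}=\{h\in\mathcal H:\ \mathbb E_{x\sim\mathcal D_{\mathcal X}}\,\phi(h,x)\le\tau\}.
$$

**Definition 2 (Large enough support).** Each node of $h$ or $h'$ has a hyperplane $\{x:u^\top x=0\}$. A *region* is a connected component of the complement of these hyperplanes. The distribution has *large enough support* if, for every $h\in\mathcal H$, every region has positive probability.

This is the support assumption of [6], imposed only on nonempty regions. It holds for Gaussians and for every other distribution with full support.

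If $h\in\mathcal H_{\phi,\tau}$, then $\phi(h,x)$ is almost surely finite. Since $\nabla(h-h')$ is constant on each region, it follows that
$$
\|\nabla(h-h')(x)\|\le\tau\quad\text{for every $x$ off the hyperplanes of $h$ and $h'$.}\tag{1}
$$
This is all we use of the two definitions. In particular, the convention for gradients on the hyperplanes plays no role.

**Definition 3 (Rademacher complexity).** Let $x_1,\dots,x_n\sim\mathcal D_{\mathcal X}$ and uniform signs $\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}$ all be independent. For a class $\mathcal F$,
$$
R_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\varepsilon_if(x_i).
$$

## 4 Complexity Bounds for Two Layer Neural Networks

**Theorem 4.1 (Two layer networks with a gradient constraint [6, Theorem 4.2]).** *Suppose that $\mathcal D_{\mathcal X}$ has large enough support and $\mathbb E\|x\|^2\le C^2$. Then*
$$
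R_n(\mathcal H_{\phi,\tau})\le\frac{3\tau mC}{\sqrt n}.
$$

*Proof.* (Sketch) Write $h-h'$ as $a^\top x+\sum_jc_j|v_j^\top x|$, with at most $2m$ pairwise non-parallel unit vectors $v_j$.

1. For each $j$, the gradient takes four values $a\pm b\pm c_jv_j$. Averaging their squared norms gives $\|a\|^2+c_j^2\le\tau^2$.
2. The largest absolute correlation of a function $|v^\top x|$ with random signs has at most twice the second moment of its linear counterpart.

Cauchy–Schwarz then gives the factor $\sqrt{1+2(2m)^2}\le3m$. Appendix A contains the full proof. ∎

A teacher node on a hyperplane that the student does not use has a fixed direction and a fixed weight. Accounting for this improves the constant.

**Theorem 4.2 (A sharper constant).** *Under the same assumptions,*
$$
R_n(\mathcal H_{\phi,\tau})\le\frac{2\tau mC}{\sqrt n}.
$$

The proof is in Appendix B. The theorem implies the bound $(2m+q)\tau C/\sqrt n$ of [6, Theorem I.4]. It improves on the unconstrained bound $2BC/\sqrt n$ as soon as $\tau<B/m$, whereas Theorem 4.1 requires $\tau<2B/(3m)$.

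Our proof also closes a gap. The argument in [6] bounds each weight by choosing an input that activates only the corresponding node, and such an input need not exist. In any dimension $d\ge2$, take Gaussian inputs, $m=3$, $B\ge4\tau$, a teacher with zero weights, and
$$
h(x)=\tau\big[\sigma(e_1^\top x)+\sigma(e_2^\top x)-\sigma((e_1+e_2)^\top x)\big].
$$
The third node is never active alone. The gradient takes only the values $0,\pm\tau e_1,\pm\tau e_2$, so $h\in\mathcal H_{\phi,\tau}$. Yet the normalized third weight has magnitude $\sqrt2\,\tau$, while the description of $\mathcal H_{\phi,\tau}$ in [6] allows at most $\tau$. The four regions that we use always exist.

## 5 Discussion

The benefit of a gradient constraint can be established without describing the networks that satisfy it. It is enough that student minus teacher is a narrow network with a small gradient, and the value of the weight bound $B$ never enters.

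We do not claim that linear growth in $m$ is optimal. For clipped Lipschitz networks and uniform inputs on the sphere, Shmalo [8, Theorem 7.4] obtains a term of order $\sqrt{m/n}$ up to logarithms, with a remainder that depends on the dimension. It would be interesting to know whether a dimension-free bound of order $\tau C\sqrt{m/n}$ holds under the present assumptions.

## Appendix A. Proof of Theorem 4.1

Let $h\in\mathcal H_{\phi,\tau}$ and $f=h-h'$. Substituting $\sigma(t)=(t+|t|)/2$ and collecting terms with the same hyperplane gives
$$
f(x)=a^\top x+\sum_{j=1}^kc_j\,|v_j^\top x|,\qquad 1\le k\le2m,\tag{2}
$$
where the unit vectors $v_j$ are pairwise non-parallel. We keep terms with $c_j=0$, so the hyperplanes $v_j^\perp$ are exactly those of $h$ and $h'$.

**Lemma A.1 (Four gradients).** *For every $j$, we have $\|a\|^2+c_j^2\le\tau^2$.*

*Proof.* Choose $y\in v_j^\perp$ lying on none of the other hyperplanes. This is possible because a real vector space is not a finite union of proper subspaces. Put $b=\sum_{l\ne j}c_l\operatorname{sign}(v_l^\top y)\,v_l$. For small $\eta>0$ and $s,t\in\{\pm1\}$, the point $sy+t\eta v_j$ lies on no hyperplane, and
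$$
\nabla f(sy+t\eta v_j)=a+sb+tc_jv_j.
$$
By (1), each of these four vectors has squared norm at most $\tau^2$. The average of the four squared norms is $\|a\|^2+\|b\|^2+c_j^2$. ∎

Next, define
$$
V=\sum_{i=1}^n\varepsilon_ix_i,\qquad Z(v)=\sum_{i=1}^n\varepsilon_i|v^\top x_i|,\qquad M=\sup_{\|v\|\le1}|Z(v)|.
$$
The signs are independent, so $\mathbb E\|V\|^2=\sum_i\mathbb E\|x_i\|^2\le nC^2$.

**Lemma A.2 (Removing absolute values).** $\mathbb EM^2\le2\,\mathbb E\|V\|^2$.

*Proof.* All suprema are over the unit ball. Let $p,r$ be bounded functions on the ball that vanish at $0$, and put $A_\pm=\sup(p\pm r)$. Then
$$
\sup(p+|r|)=\max(A_+,A_-),\qquad 0\le\sup(p-|r|)\le\min(A_+,A_-).
$$
Squaring and averaging shows that, for a uniform sign $\varepsilon$,
$$
\mathbb E\big[\sup(p+\varepsilon|r|)\big]^2\le\mathbb E\big[\sup(p+\varepsilon r)\big]^2.
$$
Starting from $Z$, apply this for $i=1,\dots,n$ in turn. At step $i$, condition on the sample and the other signs, take $r(v)=v^\top x_i$, and let $p$ be the current sum of the other $n-1$ terms. Each step removes one absolute value, so
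$$
\mathbb E(\sup Z)^2\le\mathbb E\big(\sup_v v^\top V\big)^2=\mathbb E\|V\|^2.
$$
Finally, $M^2\le(\sup Z)^2+(\sup(-Z))^2$, and the process $-Z$ has the same law as $Z$. ∎

*Proof of Theorem 4.1.* Let $c=\max_j|c_j|$. By (2), Cauchy–Schwarz in $\mathbb R^2$, and Lemma A.1,
$$
\sum_i\varepsilon_if(x_i)=a^\top V+\sum_jc_jZ(v_j)\le\|a\|\,\|V\|+c\cdot2mM\le\tau\sqrt{\|V\|^2+4m^2M^2}.\tag{3}
$$
The right side does not depend on $h$, and $\sum_i\varepsilon_ih'(x_i)$ has mean zero. Take the supremum over $h$ and then the expectation. Jensen's inequality and Lemma A.2 give
$$
nR_n(\mathcal H_{\phi,\tau})\le\tau\sqrt{(1+8m^2)\,\mathbb E\|V\|^2}\le3\tau mC\sqrt n.\qquad∎
$$

## Appendix B. Proof of Theorem 4.2

Collect terms in the teacher as before, so that $h'(x)=a'^\top x+\sum_lc'_l\,|v_l'^\top x|$ with at most $m$ pairwise non-parallel unit vectors $v'_l$.

In (2), at most $m$ of the absolute-value terms belong to hyperplanes of $h$. Every other such term equals $-c'_l|v_l'^\top x|$ for some $l$. Let $L$ be the set of indices $l$ that arise in this way for at least one $h\in\mathcal H_{\phi,\tau}$. The set $L$ is not random, and Lemma A.1 gives $|c'_l|\le\tau$ for every $l\in L$.

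Apply the estimate in (3) to the linear part and the terms on hyperplanes of $h$, and bound the remaining terms by their positive parts:
$$
\sum_i\varepsilon_if(x_i)\le\tau\sqrt{\|V\|^2+m^2M^2}+\sum_{l\in L}\max\big(0,-c'_lZ(v'_l)\big).
$$
For a fixed unit vector $v$, the variable $Z(v)$ has mean zero and second moment at most $nC^2$. Its positive and negative parts therefore each have mean $\frac12\mathbb E|Z(v)|\le\frac12C\sqrt n$. Taking the supremum and the expectation as in Appendix A gives
$$
R_n(\mathcal H_{\phi,\tau})\le\frac{C}{\sqrt n}\Big(\tau\sqrt{1+2m^2}+\frac12\sum_{l\in L}|c'_l|\Big).
$$
It remains to bound the bracket by $2m\tau$.

**Case 1: $m\ge2$.** Here $\sqrt{1+2m^2}\le3m/2$ and $\sum_{l\in L}|c'_l|\le m\tau$, which suffices.

**Case 2: $m=1$.** Write $h'(x)=w'\sigma(u'^\top x)$. If $L$ is nonempty, then some $h(x)=w\sigma(u^\top x)$ in $\mathcal H_{\phi,\tau}$ has $u\ne\pm u'$. The point $x=u'-u$ satisfies $u^\top x<0<u'^\top x$, so (1) gives $|w'|\le\tau$. Hence $|c'_1|=|w'|/2\le\tau/2$. Whether or not $L$ is empty, the bracket is at most $(\sqrt3+\tfrac14)\tau<2\tau$. ∎
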